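# Beyond the Second Max: Optimal Ranks for Noisy Compound Prompts in Zero-Shot Multi-Label Recognition

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a vision-language model is queried with $m$ compound prompts for one class, the second-highest score can be a better detector than the highest. Miller et al. proved this for large $m$, with independent, identically distributed cooccurring classes and with score noise that acts only as a fair tie-breaker. We show that under Gaussian noise of any variance, or any continuous noise with a superexponential upper tail, each rank beats the previous one up to a rank linear in $m$. The classes may be heterogeneous and dependent, provided their counts concentrate. The gain of the second max tends to a positive constant in the homogeneous model, whereas the earlier gain is exponentially small. We prove that our tail condition is necessary for such a gain. We also locate the best rank, asymptotically under Gaussian noise and exactly in the original setting.

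## 1. Introduction

A vision-language model (VLM) such as CLIP [2] can be asked about a cat through many prompts: "cat and sofa", "cat and dog", and so on. The SPARC method of Miller et al. [1] sorts the resulting scores and fuses them. It is motivated by the finding that the top score is a poor detector, because a conspicuous dog is enough to lift "cat and dog". Theorem 1 of [1] supports this finding. With enough cooccurring classes, the second max orders a positive and a negative image correctly more often than the first max.

**What the Existing Guarantee Leaves Open.** That theorem compares only ranks one and two, although its authors expect similar behavior at later ranks. It also assumes that when two noiseless order statistics tie, the noise favors each image equally. This is accurate for one small perturbation shared by all prompts of an image. It fails for independent per-prompt noise, however small, because the image with more visible classes has more chances of a large draw. For large $m$, these ties determine the answer.

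**Our Approach.** We analyze the noisy order statistics directly and obtain three improvements.

**A. A Chain of Better Ranks.** Performance strictly increases over linearly many ranks, and each fixed step gives a gain that does not vanish with $m$. We need neither small noise nor independent classes (Theorem 1).

**B. The Exact Condition on the Noise.** If our tail condition fails, then either every fixed rank tends to chance level, or for some label noise the first max wins by a constant margin infinitely often (Theorem 2).

**C. The Best Rank.** Under Gaussian noise, an explicit variational problem locates the best rank (Theorem 3). Under the unchanged hypotheses of [1], we give it in closed form (Theorem 4).

### 1.1. Related Work

**Training-Free Multi-Label Recognition.** The model and the comparison criterion are due to [1], which is the closest earlier work. Later methods based on patch-level inference [3, 4] use SPARC as an empirical baseline. We know of no later strengthening of its theorem.

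**Counting Rules.** Without score noise, the $k$-th max is essentially a $k$-out-of-$m$ vote, a classical object in distributed detection [5]. The ratio of logarithms in Theorem 4 is the familiar optimal voting fraction [6]. That theorem shows that it remains optimal for pairwise ranking under label noise on the target. Our main contributions are Theorems 1–3, where the scores no longer reduce to a vote.

**Order Statistics as Signals.** Song and Tseng [7] select a rank heuristically for combining $p$-values. Di Tillio et al. [8] compare the information carried by order statistics and distinguish extreme from middle ranks in large samples. We instead compare the ranking accuracy of adjacent ranks when a shared hidden variable shifts all scores.

**Tools.** Our tail condition is the one in Gnedenko's law of large numbers for maxima [9], imposed at a single shift. Large deviations for sample quantiles are known (see [10]), and minimizing a sum of two rates over a common threshold is standard in ordinal optimization [11]. Exponents alone do not order adjacent ranks, so we also control ratios of error probabilities. Lemma 7 establishes uniqueness of an optimal threshold, a question studied for mutual information in [12]. Its proof uses an inequality of Sampford [13].

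## 2. Noise Model of a VLM

Let $0$ be the target class and $1,\dots,m$ the cooccurring classes. The variable $\tilde y_i\in\{0,1\}$ is a noisy version of the ground truth, recording whether the VLM sees class $i$. Following [1], the prompt "$0$ and $i$" receives the score
$$s_i=\max(\tilde y_0,\tilde y_i)+\delta\min(\tilde y_0,\tilde y_i)+\varepsilon_i,$$
where $\delta>0$ is the AND-bonus. Let $r_k$ be the $k$-th largest score. Superscripts $+$ and $-$ refer to an image that contains the target and one that does not. Rank $k$ wins on the event $W_k=\{r_k^+>r_k^-\}$, so for independent images $\Pr(W_k)$ is its area under the ROC curve.

**Theorem (informal).** *With label noise on the target and light-tailed score noise of any size,*
$$\Pr(W_1)<\Pr(W_2)<\dots<\Pr(W_{\lfloor cm\rfloor})$$
*for a constant $c>0$. Under Gaussian noise, the best rank is proportional to $m$.*

### 2.1. Methodological Implications

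No fixed rank remains optimal as the prompt set grows. The useful ranks also depend on the tails of the score noise, which cooccurrence statistics do not reveal. Both facts favor choosing the fusion rule from the observed scores.

## 3. Examples

These values are evaluations of the formulas proved below. In both examples the target label is flipped with probability $0.45$, as in [1]. Each other class is visible with probability $p$ in positive images and $q$ in negative images.

**Gaussian Noise.** The first example of [1] has $p=0.185$ and $q=0.059$. Under fair tie-breaking, every fixed rank has limiting win probability $0.55$. Under Gaussian noise of any variance, ranks $1,2,3$ have limits $0.678$, $0.725$ and $0.750$, and the best rank has limit $0.7975$.

**Laplace Noise.** Take $p=0.3$, $q=0.001$, $\delta=1/2$, and noise density proportional to $10^{-4|t|}$. Far in the upper tail, the survival functions $S_{0,q},S_{0,p},S_{1,q},S_{1,p}$ of Sec. 5.2 are in the ratio $10.999:3000.7:10990:307000$. Lemma 4 gives $\lim_m[\Pr(W_2)-\Pr(W_1)]\approx-0.011$. Here the first max wins for all large $m$.

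## 4. Conclusions

The advantage of a weakened max extends to linearly many ranks, and whether it survives score noise is decided by the upper tail of that noise. Our results are asymptotic: the constant $c$ in Theorem 1 is not explicit, and one case of Theorem 3 excludes countably many parameter values. We analyze single ranks and make no claim about the PCA step of SPARC.

## References

[1] K. Miller, A. Gangrade, S. Mishra, K. Saenko, V. Saligrama. SPARC: Score prompting and adaptive fusion for zero-shot multi-label recognition in vision-language models. CVPR, 2025. arXiv:2502.16911.

[2] A. Radford et al. Learning transferable visual models from natural language supervision. ICML, 2021.

[3] A. Wang et al. [CLS] is not enough: Multi-label recognition via patch-level inference and adaptive aggregation. arXiv:2605.25821.

[4] Z. Li, B. Han, X. Wang, Y. Jia. LoCo: Selective local competition for discriminative open-vocabulary multi-label recognition. arXiv:2611.10321.

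[5] R. Viswanathan, V. Aalo. On counting rules in distributed detection. IEEE Trans. Acoust. Speech Signal Process. 37(5), 1989.

[6] W. Zhang, R. K. Mallik, K. B. Letaief. Optimization of cooperative spectrum sensing with energy detection in cognitive radio networks. IEEE Trans. Wireless Commun. 8(12), 2009.

[7] C. Song, G. C. Tseng. Hypothesis setting and order statistic for robust genomic meta-analysis. arXiv:1407.8376.

[8] A. Di Tillio, M. Ottaviani, P. N. Sørensen. Information comparison of order statistics, with applications to auctions and voting. arXiv:2607.10435.

[9] B. Gnedenko. Sur la distribution limite du terme maximum d'une série aléatoire. Ann. of Math. 44, 1943.

[10] V. Bignozzi, C. Macci, L. Petrella. Large deviations for method-of-quantiles estimators of one-dimensional parameters. arXiv:1611.04765.

[11] P. Glynn, S. Juneja. A large deviations perspective on ordinal optimization. Winter Simulation Conference, 2004.

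[12] T. Nguyen, T. Nguyen. On the uniqueness of binary quantizers for maximizing mutual information. arXiv:2001.01836.

[13] M. R. Sampford. Some inequalities on Mill's ratio and related functions. Ann. Math. Statist. 24, 1953.

# Supplementary Material

## 5. Theoretical Analysis of the Weakened Max and the Best Rank

### 5.1. Theory Overview

Sec. 5.2 gives the assumptions and Sec. 5.3 the formal statements. Secs. 5.4–5.7 prove the four theorems in order. As in [1], we split into cases according to whether the target is visible in each image.

### 5.2. Preliminaries

Call $\tilde y_0$ the *state* of an image. Write
$$\pi_{zz'}=\Pr(\tilde y_0^+=z,\ \tilde y_0^-=z'),\qquad \pi_==\pi_{00}+\pi_{11},$$
$$N^\pm=\sum_{i=1}^m\tilde y_i^\pm,\qquad \Delta_k=\Pr(W_{k+1})-\Pr(W_k).$$
The hypothesis on the target in [1] is $\pi_{10}<1$. For independent images this is equivalent to $\pi_=>0$, unless the target label is always flipped.

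**Assumption 1 (homogeneous labels).** The $2m$ variables $\tilde y_i^\pm$, $i\ge1$, are independent of each other and of the pair of states. They have mean $p$ in the positive image and $q$ in the negative image, where $0<q<p<1$. The parameters $p,q,\pi$ do not depend on $m$.

The two label assumptions of [1] imply this, with $(p,q)$ equal to their $(\rho',q')$.

**Assumption 2 (per-prompt noise).** The $\varepsilon_i^\pm$ are i.i.d. and independent of the labels, with a fixed continuous survival function $\bar F$.

**Assumption 3 (light upper tail).** With $h=\min(1,\delta)$ and the convention $0/0=0$, we have $\bar F(t+h)/\bar F(t)\to0$ as $t\to\infty$.

Equivalently, $\bar F(t+h)=o(\bar F(t))$ as $\bar F(t)\to0$. All Gaussian laws and all bounded continuous laws satisfy this.

Under Assumptions 1 and 2, the scores of an image with state $z$ and rate $x\in\{p,q\}$ are i.i.d. with survival function $S_{z,x}$, where
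$$S_{0,x}(t)=(1-x)\bar F(t)+x\bar F(t-1),\qquad S_{1,x}(t)=(1-x)\bar F(t-1)+x\bar F(t-1-\delta).$$
Thus $S_{0,q}\le S_{0,p}\le S_{1,q}\le S_{1,p}$.

An *upset* is the event $r_k^+>r_k^-$ when the states are $(0,1)$, and the event $r_k^+<r_k^-$ otherwise. Let $L_k^{zz'}$ be its probability given the states. Under Assumption 2,
$$\Pr(W_k)=1-\pi_{01}-\pi_{00}L_k^{00}-\pi_{11}L_k^{11}-\pi_{10}L_k^{10}+\pi_{01}L_k^{01}.\tag{1}$$

We use some standard facts. The Beta$(k,k)$ distribution function is $B_k(\theta)=\Pr(\mathrm{Bin}(2k-1,\theta)\ge k)$. Adding two trials gives
$$B_{k+1}(\theta)-B_k(\theta)=\binom{2k-1}{k}\theta^k(1-\theta)^k(2\theta-1).\tag{2}$$
For $1/2<\theta<1$, we have $1-B_k(\theta)=\omega(\theta)^{k+o(k)}$, where $\omega(\theta)=4\theta(1-\theta)$.

For independent Gamma$(k,1)$ variables $\Gamma_k,\Gamma_k'$, the ratio $\Gamma_k/(\Gamma_k+\Gamma_k')$ is Beta$(k,k)$ and independent of the sum. Also $\Pr(\Gamma_k>Kk)\le e^{-kJ(K)}$ for $K>1$, where $J(x)=x-1-\log x$.

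For Gaussian noise we need the following exponents. Let $D$ be the binary relative entropy. For survival functions $U>V$ and $\kappa\in(0,1)$, put
$$E_{U,V}(\kappa)=\min_t\big\{D(\kappa\|U(t))+D(\kappa\|V(t))\big\}.\tag{3}$$
Let $E_{zz'}$ be this function for the pair $S_{z,p},S_{z',q}$, with the larger one as $U$. Define
$$E=\min\{E_{zz}:\pi_{zz}>0\},\qquad \mathcal C=\{\kappa\in(0,1):E_{01}(\kappa)\le E(\kappa)\},$$
except that $\mathcal C=\emptyset$ if $\pi_{01}=0$.

### 5.3. Formal Theorem Statements

**Theorem 1.** *Let Assumptions 2 and 3 hold, and fix $\gamma\in(0,1)$. There is $c=c(\gamma,\delta,\bar F)>0$ with the following property. Take any $m$ and any joint law of the labels with $\pi_=\ge\gamma$, and put*
$$\eta=1-\Pr(N^-\ge\gamma m,\ N^+-N^-\ge\gamma m).$$
*Then*
$$\Delta_k\ge(\gamma^3/10)^k-2\eta\qquad\text{for all }1\le k\le cm.\tag{4}$$
*If Assumption 1 also holds and $\pi_=>0$, there is $c'>0$ such that $\Delta_k>0$ for all $1\le k\le c'm$. Moreover, for each fixed $k$,*
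$$\lim_{m\to\infty}\Pr(W_k)=\pi_{10}+\pi_=B_k\Big(\frac p{p+q}\Big).\tag{5}$$
*In particular, $\Delta_1\to\pi_=\,pq(p-q)/(p+q)^3>0$.*

**Theorem 2.** *Let Assumptions 1 and 2 hold, with $p,q$ fixed and $\delta\le1$. If Assumption 3 fails, then one of the following holds.*

*(i) For every $\pi$ and every fixed $k$, $\Pr(W_k)\to1/2$.*

*(ii) For some product law $\pi$ with positive entries, $\liminf_m\Delta_1<0$.*

Hence, for $\delta\le1$, Assumption 3 is equivalent to having $\liminf_m\Delta_1>0$ for all such $\pi$.

**Theorem 3.** *Let Assumptions 1 and 2 hold with $N(0,\sigma^2)$ noise, $\sigma>0$, and let $\pi_=>0$. Fix $\epsilon>0$.*

*(a) The function $E$ strictly increases up to a point $\kappa^*\in(0,1)$ and then strictly decreases. The set $\mathcal C$ is compact. With $\kappa^\dagger=\min(\mathcal C\cup\{\kappa^*\})$ and $m$ large, $\Delta_k>0$ for all $k\le(\kappa^\dagger-\epsilon)m$.*

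*(b) Suppose $\mathcal C=\emptyset$. For large $m$, also $\Delta_k<0$ whenever $(\kappa^*+\epsilon)m\le k<m$. Every best rank is therefore $\kappa^*m+o(m)$, and*
$$\max_k\Pr(W_k)=1-\pi_{01}-e^{-mE(\kappa^*)+o(m)}.$$
*This case occurs for every $\sigma$ and $\delta$ if $\pi_{01}=0$, or if $\pi_{00}\pi_{11}>0$ and $p(p-q)\le q(1-q)$.*

*(c) Fix the parameters other than $p$. For all but countably many $p$ with $\mathcal C\ne\emptyset$, every limit point of $k/m$ along best ranks minimizes $E_{01}$ over $\mathcal C$, and*
$$\max_k\Pr(W_k)=1-\pi_{01}+e^{-m\min_{\mathcal C}E_{01}+o(m)}.$$

Both numerical examples of [1] satisfy the last condition in (b).

**Theorem 4.** *Let Assumption 1 hold with $\pi_{10}<1$. As in [1], compare noiseless order statistics and break ties with a fair coin. Put*
$$\Lambda=\frac{p(1-q)}{q(1-p)},\qquad \kappa_0=\frac{\log\frac{1-q}{1-p}}{\log\Lambda}.$$
*For every $\epsilon\in(0,1/2)$ and all large $m$, we have $\Delta_k>0$ for $k\le\kappa_0m-\epsilon$ and $\Delta_k<0$ for $k\ge\kappa_0m+\epsilon$. Thus the best rank is $\lceil\kappa_0m\rceil$, unless $\kappa_0m$ is within $\epsilon$ of an integer $j$, in which case it is $j$ or $j+1$.*

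The case $k=1$ of Theorem 4 is Theorem 1 of [1].

### 5.4. Proof of Theorem 1

Call the labels *good* if $N^-\ge\gamma m$ and $N^+-N^-\ge\gamma m$. In Lemmas 1–3 we condition on good labels, so all scores are independent. We work along an arbitrary sequence of such configurations with $k/m\to0$, and write $L_k$ for the conditional upset probability.

For one image, let $p_i(t)=\Pr(s_i>t)$ and $M(t)=\sum_ip_i(t)$. At least $\gamma m$ scores have the higher of the two possible noiseless values. Therefore
$$\max_ip_i(t)\le M(t)/(\gamma m).\tag{6}$$

**Lemma 1.** *Fix $K>1$.*

*(i) If $M(t_0)=Kk$, then $\Pr(M(r_k)>Kk)\le\Pr(r_k\le t_0)\le e^{-kJ(K)}$.*

*(ii) On $(0,Kk]$, the density of $M(r_k)$ is the Gamma$(k,1)$ density times $e^{O(k^2/m)}$.*

*(iii) On $\{t:M(t)\le Kk\}$,*
$$\Pr(r_{k+1}\in dt)\le(1+O(k/m))\,\frac{M(t)}k\,\Pr(r_k\in dt).$$
*The implied constants depend only on $K$ and $\gamma$.*

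*Proof.* Let $Z$ count the scores above $t_0$. Then
$$\Pr(Z\le k)\le K^k\,\mathbb E K^{-Z}\le K^ke^{-(K-1)k},$$
which gives (i).

Let $P_{i,j}(t)$ be the probability that exactly $j$ scores other than $s_i$ exceed $t$. Then
$$\Pr(r_k\in dt)=\sum_iP_{i,k-1}(t)\Pr(s_i\in dt).$$
Fix $t$ with $x=M(t)\in(0,Kk]$. By (6), $P_{i,0}=\prod_{l\ne i}(1-p_l)=e^{-x+O(k^2/m)}$. With $u_l=p_l/(1-p_l)$,
$$jP_{i,j}=P_{i,0}\sum_{|T|=j-1,\ i\notin T}\Big(\prod_{l\in T}u_l\Big)\sum_{l\notin T\cup\{i\}}u_l.$$
For $1\le j\le k$, the last sum equals $x(1+O(k/m))$, again by (6). Hence $P_{i,j}=(x/j)(1+O(k/m))P_{i,j-1}$.

Taking $j=k$ proves (iii). Iterating gives
$$P_{i,k-1}=e^{O(k^2/m)}\frac{x^{k-1}e^{-x}}{(k-1)!}.$$
This proves (ii), since $M$ maps the measure $\sum_i\Pr(s_i\in dt)$ to Lebesgue measure on $(0,m)$. ∎

**Case 1: The States Agree.** Only the number of visible cooccurring classes separates the two images.

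**Lemma 2.** *Suppose the states agree and $N^+/(N^++N^-)\to\theta\in(1/2,1)$. If $k$ is constant, then $L_k\to1-B_k(\theta)$. If $k\to\infty$, then*
$$L_k=\omega(\theta)^{k+o(k)},\qquad\limsup L_{k+1}/L_k\le\omega(\theta)<1.$$

*Proof.* After a common translation of the scores,
$$M^\pm(t)=N^\pm\bar F(t)+(m-N^\pm)\bar F(t+a),\qquad a\in\{1,\delta\}.$$
Fix $K$. Where $M^-(t)\le Kk$, we have $\bar F(t)\le Kk/(\gamma m)\to0$. On that set, Assumption 3 gives uniformly
$$M^+(t)=\Big(\frac\theta{1-\theta}+o(1)\Big)M^-(t).$$

Put $X=M^+(r_k^+)$ and $Y=M^-(r_k^-)$. An upset implies $X\ge M^+(r_k^-)$, and strict inequality here implies an upset. Fix $1/2<\theta_1<\theta<\theta_2<1$. Eventually, within the box $X,Y\le Kk$,
$$\Big\{\frac X{X+Y}\ge\theta_2\Big\}\subseteq\{\text{upset}\}\subseteq\Big\{\frac X{X+Y}\ge\theta_1\Big\}.\tag{7}$$
Lemma 1(i) and (ii) now give
$$e^{-O(k^2/m)}\big(1-B_k(\theta_2)-2e^{-kJ(K)}\big)\le L_k\le e^{O(k^2/m)}\big(1-B_k(\theta_1)\big)+2e^{-kJ(K)}.$$
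We have $k^2/m=o(k)$. Taking $K$ large and $\theta_1,\theta_2$ close to $\theta$ proves both statements about $L_k$ alone.

For the ratio, define $X,Y$ at rank $k+1$. Fix $\xi\in(0,1)$ and $K\ge4$, and split the upset event into three parts.

- The part outside the box $X,Y\le K(k+1)$ has probability at most $2e^{-kJ(K)}$. This is $o(L_k)$ for large $K$.
- Consider the part inside the box with $X+Y>2(1+\xi)k$. By (7), Lemma 1(ii), and the independence of the Gamma sum and ratio, its probability is at most $\omega(\theta_1)^ke^{-2kJ(1+\xi)+o(k)}$. This is $o(L_k)$ when $\theta_1$ is close enough to $\theta$.
- On the remaining part, (7) gives $XY\le\omega(\theta_1)(X+Y)^2/4\le\omega(\theta_1)(1+\xi)^2k^2$. Lemma 1(iii), applied to both images, bounds its probability by $(1+o(1))\,\omega(\theta_1)(1+\xi)^2L_k$.

Let $\theta_1\uparrow\theta$ and then $\xi\downarrow0$. ∎

**Case 2: The States Differ.** The image in which the target is visible almost always scores higher.

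**Lemma 3.** *Suppose the states differ. For every $\xi>0$, eventually $L_k\le\xi^k$.*

*Proof.* Index the images by their states, and choose $t_0$ with $M^{(1)}(t_0)=Kk$. Then $\bar F(t_0-1-\delta)\le Kk/(\gamma m)$. By Assumption 3, $M^{(0)}(t_0)\le m\bar F(t_0-1)=o(k)$.

A union bound over sets of $k$ prompts gives $\Pr(r_k^{(0)}>t_0)\le M^{(0)}(t_0)^k/k!$. By Lemma 1(i),
$$L_k\le e^{-kJ(K)}+\big(eM^{(0)}(t_0)/k\big)^k.$$
For large $K$, both terms are eventually at most $(\xi/2)^k$. ∎

We now combine the cases.

*Proof of Theorem 1.* We claim that there is $c\in(0,1)$ such that, for all good labels and all $k\le cm$,
$$\begin{aligned}L_k-L_{k+1}&\ge(\gamma^2/9)^k&&\text{if the states agree},\\ \max(L_k,L_{k+1})&\le(\gamma^3/90)^k&&\text{if they differ}.\end{aligned}\tag{8}$$
Otherwise there is a sequence of violations with $k/m\to0$. Pass to a subsequence on which the states are constant, $N^+/(N^++N^-)\to\theta$, and $k$ is constant or tends to infinity. Lemma 3 rules out differing states.

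Goodness gives $2\theta-1\ge\gamma/2$ and $\theta(1-\theta)\ge\gamma/4$. For constant $k$, Lemma 2 and (2) give $\lim(L_k-L_{k+1})\ge(\gamma^2/8)^k$. For $k\to\infty$, Lemma 2 gives $L_k-L_{k+1}\ge\gamma^{k+o(k)}$. Both contradict the violation, so (8) holds.

Averaging over the labels,
$$\Delta_k\ge(\gamma-\eta)(\gamma^2/9)^k-(\gamma^3/90)^k-\eta\ge(\gamma^3/10)^k-2\eta,$$
because $1/9=1/10+1/90$. This proves (4).

Under Assumption 1, take $\gamma=\min\{q/2,(p-q)/2,\pi_=\}$. Hoeffding's inequality gives
$$\eta\le2e^{-\gamma^2m}.\tag{9}$$
So the right side of (4) is positive when $k\log(40/\gamma^3)<\gamma^2m$. Finally, (5) follows from the law of large numbers, Lemmas 2 and 3, and bounded convergence. ∎

The linear range of ranks needs only an exponentially small $\eta$. For example, (9) also holds for independent classes with unequal rates, provided $\mathbb EN^-$ and $\mathbb E(N^+-N^-)$ are at least $2\gamma m$.

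### 5.5. Proof of Theorem 2

We first express win probabilities in a form valid for any continuous noise. Fix the states, and let $S^\pm$ be the survival functions of the scores in the two images. For $x\in(0,2)$, choose $t$ with $S^+(t)+S^-(t)=x$ and put $\vartheta(x)=S^+(t)/x$. Put $\vartheta(x)=1/2$ for $x\ge2$.

Both $x\vartheta(x)$ and $x(1-\vartheta(x))$ are nondecreasing. Hence $0\le\vartheta+x\vartheta'\le1$ almost everywhere, and $\vartheta$ is 1-Lipschitz in $\log x$.

**Lemma 4.** *For fixed $k$, the win probability given the states is $\mathbb E\,B_k(\vartheta(\Gamma_{2k}/m))+o(1)$.*

*Proof.* The variables $X=S^+(r_k^+)$ and $Y=S^-(r_k^-)$ are independent Beta$(k,m-k+1)$. Choose $t$ with $S^+(t)+S^-(t)=X+Y$.

If $X<S^+(t)$, then $Y>S^-(t)$, so $r_k^+>t>r_k^-$. If $X>S^+(t)$, the order is reversed. Equality has probability zero. Thus a win is almost surely the event $X/(X+Y)<\vartheta(X+Y)$. By Scheffé's lemma, $(mX,mY)$ converges to $(\Gamma_k,\Gamma_k')$ in total variation, and the claim follows. ∎

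**Lemma 5.** *For states $(0,1)$, suppose $\liminf_m(L_2^{01}-L_1^{01})\ge0$. Then $\vartheta(x)$ tends to $0$ or to $1/2$ as $x\downarrow0$.*

*Proof.* Here $0\le\vartheta\le1/2$. Put $\phi(\theta)=\theta(1-\theta)(1-2\theta)=B_1(\theta)-B_2(\theta)$, and define
$$\ell_j(s)=\mathbb E\,\vartheta(\Gamma_je^{-s}),\qquad \ell=\ell_2,\qquad\chi(s)=\mathbb E\,\phi(\vartheta(\Gamma_4e^{-s}))\ge0.$$
Differentiating the Gamma density gives $\ell_j'=j(\ell_j-\ell_{j+1})$. Consequently $\ell_4=\ell-\frac56\ell'+\frac16\ell''$.

By Lemma 4, the hypothesis says that $\ell_4-\chi-\ell\ge-o(1)$ at $s=\log m$. These functions are Lipschitz, so the same holds as $s\to\infty$ through the reals. That is, $\ell''-5\ell'\ge6\chi-o(1)$. Multiply by $e^{-5s}$ and integrate to infinity. Since $\ell'$ is bounded, we obtain
$$\ell'(s)\le-6\int_0^\infty e^{-5x}\chi(s+x)\,dx+o(1).\tag{10}$$

The 1-Lipschitz maps $\mathbb R\to[0,1/2]$ form a compact set under locally uniform convergence. Both $\ell(s)$ and the integral in (10) are continuous functionals of the map $y\mapsto\vartheta(e^{y-s})$. The integral vanishes only for maps with values in $\{0,1/2\}$, and these are constant.

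So for each $\xi>0$ there is $c_\xi>0$ such that $\ell'(s)\le-c_\xi$ whenever $s$ is large and $\xi\le\ell(s)\le1/2-\xi$.

Suppose $\ell$ does not tend to $1/2$. For every small $\xi$, it is then below $1/2-\xi$ at arbitrarily late times. From a sufficiently late such time it falls to $\xi$ or below, and it cannot exceed $\xi$ again. Hence $\ell\to0$.

Finally, $\vartheta$ and $1/2-\vartheta$ are nonnegative and Lipschitz in $\log x$. Convergence of their averages to zero therefore forces pointwise convergence, so $\vartheta$ has the same limit as $\ell$. ∎

*Proof of Theorem 2.* Since Assumption 3 fails, $\bar F$ is everywhere positive. Suppose (ii) is false. We have
$$\Delta_1\le\pi_{01}(L_2^{01}-L_1^{01})+1-\pi_{01}.$$
Letting $\pi_{01}\uparrow1$ through product laws verifies the hypothesis of Lemma 5. Thus $S_{0,p}(t)/S_{1,q}(t)$ tends to $0$ or to $1$. Now
$$p\,\frac{\bar F(t-1)}{\bar F(t-1-\delta)}\le\frac{S_{0,p}(t)}{S_{1,q}(t)}\le p+(1-p)\frac{\bar F(t)}{\bar F(t-1)}.$$
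The limit $0$ would imply Assumption 3, since $h=\delta$. So the limit is $1$, and $\bar F(t)/\bar F(t-1)\to1$.

All four functions $S_{z,x}(t)$ lie between $\bar F(t)$ and $\bar F(t-2)$, so their ratios tend to $1$. Hence $\vartheta(x)\to1/2$ for every pair of states, and Lemma 4 gives (i). ∎

### 5.6. Proof of Theorem 3

Let $U>V$ be two of our Gaussian-mixture survival functions. Their ROC curve is $R=U\circ V^{-1}$. Define $w(t)\in(0,1)$ by
$$\operatorname{logit}w=\tfrac12(\operatorname{logit}U+\operatorname{logit}V).$$
Let $L_k$ be the upset probability for independent samples of size $m$ from these two laws.

**Lemma 6.** *Let $k/m\to\kappa\in(0,1)$.*

*(i) $L_k=\exp(-mE_{U,V}(\kappa)+o(m))$.*

*(ii) If every minimizer $t$ in (3) has $w(t)<\kappa$, then $\limsup L_{k+1}/L_k<1$.*

*(iii) A pair whose ROC curve is strictly larger throughout $(0,1)$ has a strictly larger exponent.*

*Proof.* Applying $U$ and $V$ to the respective order statistics gives independent Beta$(k,m-k+1)$ variables $X,Y$. An upset is the event $X>R(Y)$. Locally uniformly on $(0,1)^2$, their joint density is
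$$\exp\big(-m[D(\kappa\|x)+D(\kappa\|y)]+o(m)\big).$$
The boundary of the square is negligible, because $\Pr(X<\xi)\le2^m\xi^k$ and $\Pr(X>1-\xi)\le2^m\xi^{m-k+1}$, and likewise for $Y$.

The rate is convex, and its only local minimum $(\kappa,\kappa)$ lies outside $\{x\ge R(y)\}$. All its minimizers over that region therefore lie on the curve $x=R(y)$. Laplace's method gives (i). It also follows that raising the curve strictly raises the minimum, which is (iii).

The same estimates show that all but an $o(1)$ fraction of $L_{k+1}$ comes from any fixed neighborhood of the compact set of minimizers. The ratio of the joint densities at ranks $k+1$ and $k$ is
$$\Big(\frac{m-k}k\Big)^2\frac{xy}{(1-x)(1-y)}.$$
At a minimizer, this tends to $\exp(2\operatorname{logit}w-2\operatorname{logit}\kappa)<1$. It is thus eventually bounded by a constant below $1$ on a small enough neighborhood, which proves (ii). ∎

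The next two lemmas concern agreeing states. After translation and scaling, $U=S_p$ and $V=S_q$, where $S_x$ is the survival function of
$$f_x(t)=(1-x)\varphi(t)+x\varphi(t-b),\qquad b>0,$$
and $\varphi$ is the standard normal density.

**Lemma 7.** *The function $\Theta=\arcsin\sqrt{S_p}-\arcsin\sqrt{S_q}$ has exactly one critical point. Its derivative is positive before that point and negative after it.*

*Proof.* Put $P_x=S_x/f_x$ and $Q_x=(1-S_x)/f_x$. Then $\Theta'$ has the sign of $-g$, where
$$g=\log\frac{P_qQ_q}{P_pQ_p}=2\log\frac{f_p}{f_q}-\log\frac{S_p}{S_q}-\log\frac{1-S_p}{1-S_q}.$$
Since $\Theta$ is positive and vanishes at $\pm\infty$, $g$ has a zero. It suffices to prove that $g'>0$ at every zero.

Sampford [13] proved that the derivative of the standard normal hazard rate lies strictly between $0$ and $1$. Together with the symmetry of $\varphi$, this gives
$$0<1/P_0-1/P_1<b,\qquad0<1/Q_1-1/Q_0<b.$$
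Set $\mu=P_1-P_0$, $\nu=Q_0-Q_1$, $\alpha=P_0/\mu$ and $\beta=Q_1/\nu$. These are positive, and the upper bounds become
$$1/\mu<b\alpha(\alpha+1),\qquad1/\nu<b\beta(\beta+1).\tag{11}$$

For any mixture $G_x=(1-x)G_0+xG_1$ of positive functions,
$$\Big(\log\frac{G_p}{G_q}\Big)'=\frac{(p-q)(G_1'G_0-G_0'G_1)}{G_pG_q}.$$
Applying this to $f$, $S$ and $1-S$ yields
$$g'=\frac{(p-q)f_0f_1}{f_pf_q}\Big[2b-\frac\mu{P_pP_q}-\frac\nu{Q_pQ_q}\Big].\tag{12}$$

Let $\tau_x=xf_1/f_x$, so that $0<\tau_q<\tau_p<1$. Then
$$P_x=\mu(\alpha+\tau_x),\qquad Q_x=\nu(\beta+1-\tau_x).$$
At a zero of $g$, the two pairs $(\alpha+\tau_x,\ \beta+1-\tau_x)$, $x\in\{p,q\}$, have equal sums and equal products. They are distinct, so one is the reverse of the other:
$$u:=\alpha+\tau_q=\beta+1-\tau_p,\qquad v:=\alpha+\tau_p=\beta+1-\tau_q.$$
The bracket in (12) is therefore $2b-(1/\mu+1/\nu)/(uv)$. Also $\max(\alpha,\beta)<u<v$ and $u+v=\alpha+\beta+1$.

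The remaining estimate is symmetric in $\alpha,\beta$, so assume $\alpha\ge\beta$. Then $\alpha<u<v<\beta+1$. This gives $0\le\alpha-\beta<1$ and $uv>\alpha(\beta+1)$. Hence
$$2uv-\alpha(\alpha+1)-\beta(\beta+1)>(\alpha-\beta)-(\alpha-\beta)^2\ge0.$$
By (11), the bracket in (12) is positive. ∎

**Lemma 8.** *For agreeing states, $E_{U,V}$ strictly increases up to a point $\kappa^*\in(0,1)$ and then strictly decreases. For $\kappa<\kappa^*$, every minimizer in (3) has $w<\kappa$.*

*Proof.* Use $w\in(0,1)$ as the coordinate, and put $H(w)=-2\log\cos\Theta>0$. By Lemma 7, there is $w_0$ such that $H'(w)$ has the sign of $w_0-w$.

We have $\cos\Theta=\sqrt{UV}+\sqrt{(1-U)(1-V)}$ and $w=\sqrt{UV}/\cos\Theta$. Substitution in (3) gives
$$E_{U,V}(\kappa)=\min_w\{2D(\kappa\|w)+H(w)\}.$$
Every minimizer satisfies
$$\kappa=w+\tfrac12w(1-w)H'(w).\tag{13}$$

Let $w_1,w_2$ be minimizers for $\kappa_1<\kappa_2$. Adding their optimality inequalities gives $(\kappa_2-\kappa_1)(\operatorname{logit}w_2-\operatorname{logit}w_1)\ge0$, and (13) excludes $w_1=w_2$. So minimizers strictly increase with $\kappa$.

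There is therefore $\kappa^*\in[0,1]$ such that all minimizers are below $w_0$ for $\kappa<\kappa^*$ and above $w_0$ for $\kappa>\kappa^*$. By (13), they satisfy $w<\kappa$ and $w>\kappa$, respectively.

Moving $\kappa$ toward a minimizer $w$ strictly decreases $D(\kappa\|w)$, and so gives a smaller value of $E_{U,V}$. Hence the minimum of this continuous function over a closed subinterval of $(0,\kappa^*)$ occurs only at the left endpoint. This proves strict increase, and strict decrease after $\kappa^*$ follows in the same way. Finally, $0<E_{U,V}(\kappa)\le H(\kappa)$ and $H$ vanishes at both ends, so $0<\kappa^*<1$. ∎

It remains to compare the four pairs of states. Let $R_{zz'}$ be their ROC curves. Let $R_a$ be the curve for agreeing states whose two noiseless scores differ by $a$, so that $R_{00}=R_1$ and $R_{11}=R_\delta$.

**Lemma 9.** *The following hold pointwise on $(0,1)$.*

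*(i) $R_a$ strictly increases with $a$, and $R_{10}>\max(R_{00},R_{11})$.*

*(ii) $R_a$ strictly increases with $p$, and $R_{01}$ strictly decreases with $p$.*

*(iii) If $p(p-q)\le q(1-q)$, then $R_{01}>R_h$.*

*Proof.* If $y=(1-q)\bar F(t)+q\bar F(t-a)$, then
$$R_a(y)=\frac pq\,y-\frac{p-q}q\,\bar F(t).$$
At fixed $y$, increasing $a$ increases $t$, and hence $R_a(y)$. The rest of (i) and (ii) follows from the strict ordering of the $S_{z,x}$ and their strict monotonicity in $x$.

For (iii), fix $t$ and put $x_j=\bar F(t-1-jh)$ for $j=-1,0,1$. Then
$$S_{0,p}(t)\le y:=(1-p)x_{-1}+px_0,\qquad S_{1,q}(t)\ge x:=(1-q)x_0+qx_1.$$
It suffices to show $x>R_h(y)$. Choose $t'$ so that $y=y_0+qd$, where $y_0=\bar F(t')$ and $d=\bar F(t'-h)-y_0$. Then $R_h(y)=y+(p-q)d$.

Since $y_0<y<x_0$, we have $y_0+d<x_1$, and so $x_1-y>(1-q)d$.

Also $y_0>x_{-1}$, for otherwise $y\le(1-q)x_{-1}+qx_0<y$. Thus $p(x_0-x_{-1})>qd$, and so $x_0-y>(1-p)qd/p$. Combining the two bounds,
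$$x-y=(1-q)(x_0-y)+q(x_1-y)>\frac{q(1-q)}p\,d\ge(p-q)d.\qquad∎$$

*Proof of Theorem 3.* By Lemmas 6(iii) and 9(i), $E$ is the exponent of the smallest step $a$ among the agreeing cases of positive probability. A larger step has a strictly larger exponent, and $E_{10}>E$. If $\delta=1$, the two agreeing cases have identical upset probabilities. Lemma 8 gives the stated shape of $E$.

**Reflection.** Replace every score $s$ by $(1+\delta-s)/\delta$, complement all labels, and exchange the two images. This gives the same Gaussian model with
$$(p,q,\delta,\sigma)\mapsto(1-q,\,1-p,\,1/\delta,\,\sigma/\delta).$$
The probabilities $\pi_{00}$ and $\pi_{11}$ are exchanged, while $\pi_{01}$ and $\pi_{10}$ are unchanged. The event $W_k$ becomes $W_{m+1-k}$, and $\kappa$ becomes $1-\kappa$ in the exponents.

**Part (a).** Take $\gamma$ as in (9). For $k\le cm$, (8) gives
$$L_k^{zz}\ge(1-\eta)(\gamma^2/9)^k,\qquad L_k^{01}\le(\gamma^3/90)^k+\eta.$$
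By (9) and Lemma 6(i), for small $\kappa$,
$$E(\kappa)\le\kappa\log(9/\gamma^2)<\min\{\kappa\log(90/\gamma^3),\gamma^2\}\le E_{01}(\kappa).$$
So $\mathcal C$ avoids a neighborhood of $0$, and by reflection a neighborhood of $1$. The exponents are continuous, so $\mathcal C$ is compact.

Suppose $\Delta_k\le0$ along a sequence with $m\to\infty$ and $k\le(\kappa^\dagger-\epsilon)m$. By Theorem 1, a subsequence has $k/m\to\kappa\in(0,\kappa^\dagger)$. By Lemmas 6(ii) and 8, the upset probabilities in (1) with exponent $E(\kappa)$ shrink by at least a fixed proportion from rank $k$ to rank $k+1$. All other upset terms are exponentially smaller. So eventually $\Delta_k>0$, a contradiction.

**Part (b).** Apply (a) to the reflected model to obtain the decrease. The optimal value follows from (1) and Lemma 6(i). If $\pi_{00}\pi_{11}>0$, then $E$ corresponds to $R_h$, so Lemmas 9(iii) and 6(iii) give the sufficient condition.

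**Part (c).** With $\inf\emptyset=\infty$, define
$$v(p)=\inf_{E_{01}\le E}E_{01},\qquad v^\circ(p)=\inf_{E_{01}<E}E_{01}.$$
By Lemmas 9(ii) and 6(iii), for $p<p'$ we have $v^\circ(p')\le v(p)\le v^\circ(p)$. The open intervals $(v(p),v^\circ(p))$ are therefore disjoint, so only countably many are nonempty.

Take $p$ with $v=v^\circ<\infty$. Choosing $\kappa$ with $E_{01}(\kappa)<E(\kappa)$ and $E_{01}(\kappa)$ close to $v$ in (1) gives
$$\max_k\Pr(W_k)\ge1-\pi_{01}+e^{-mv+o(m)}.$$
By Theorem 1 and its reflection, any limit point $\kappa$ of $k/m$ along best ranks lies in $(0,1)$. It must lie in $\mathcal C$, since otherwise (1) is eventually below $1-\pi_{01}$. Along the corresponding subsequence, (1) is at most $1-\pi_{01}+e^{-mE_{01}(\kappa)+o(m)}$. Thus $E_{01}(\kappa)=v$, and both claims follow. ∎

### 5.7. Proof of Theorem 4

*Proof.* Let $u_k=\Pr(N^+<k)$ and $v_k=\Pr(N^-\ge k)$. Given its state, an image has the higher of two possible values of $r_k$ exactly when $N\ge k$. Therefore
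$$\Pr(W_k)=\pi_=\Big(1-\frac{u_k+v_k}2\Big)+\pi_{01}\frac{(1-u_k)(1-v_k)}2+\pi_{10}\Big(1-\frac{u_kv_k}2\Big).$$
Put $b_k^\pm=\Pr(N^\pm=k)$, $\bar u=(u_k+u_{k+1})/2$ and $\bar v=(v_k+v_{k+1})/2$. Let
$$\psi(x)=\pi_=+\pi_{01}(1-x)+\pi_{10}x\in[0,1].$$
Taking differences gives
$$2\Delta_k=b_k^-\psi(\bar u)-b_k^+\psi(\bar v)=b_k^+\big[\Lambda^{\kappa_0m-k}\psi(\bar u)-\psi(\bar v)\big].\tag{14}$$

We have $q<\kappa_0<p$, because $(\kappa_0-q)\log\Lambda=D(q\|p)$ and $(p-\kappa_0)\log\Lambda=D(p\|q)$. Also $\psi(0)=1-\pi_{10}>0$. Choose $C>0$ with $\Lambda^C\psi(0)>1$.

For $k\le\kappa_0m-C$, we have $\bar u\to0$ uniformly, so (14) is eventually positive. For $k\ge\kappa_0m+C$, we have $\bar v\to0$ uniformly, so it is eventually negative. For the remaining $k$, both $\bar u$ and $\bar v$ tend to zero, and the bracket equals
$$\psi(0)\big(\Lambda^{\kappa_0m-k}-1\big)+o(1).$$
This has the sign of $\kappa_0m-k$ whenever $|\kappa_0m-k|\ge\epsilon$ and $m$ is large. ∎
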